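# The spectral gap of local updates in a class of concave utility functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham computes the range of optimal decisions over a class of utility functions by simulated annealing, with a proposal kernel that redraws the utility at one grid point. We determine the speed of this kernel for concave utilities whose values are confined to intervals at a bounded number of grid points. For a bounded, strictly feasible class on a grid with $n$ cells, the spectral gap is of exact order $n^{-5}$. The constants depend only on the number of assessed points, and not on their positions or on the assessed bounds. Moreover, any fixed mixture of updates of $k$ adjacent values, each reversible for the uniform distribution, has gap $O((k/n)^5)$.

*Keywords:* Global robustness; Concave utility functions; Gibbs sampler; Spectral gap; Simulated annealing

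## 1. Introduction

A decision maker can seldom state a utility function exactly. Usually she can bound its value at a few consequences and describe its shape. Risk aversion, for instance, means concavity. A robust Bayesian analysis keeps every utility that fits this information and reports the range of the resulting optimal decisions [1,2].

**Example 1.** The height $d\in[0,1]$ of a dam is chosen to maximize $\int u(d-y)\,\mu(dy)$, where $\mu$ is the predictive law of the peak water level on $[0,1]$. In [1] the utility $u$ is unimodal. Suppose instead that $u$ is concave on $[-1,1]$ and maximal at $0$, with $u(-1)=0$, $u(0)=1$ and $0.4\le u(1)\le0.6$.

Abraham [1] replaces $u$ by its $p$ free values on a regular grid with $n$ cells, and searches for the extreme decisions by simulated annealing. His proposal kernel $K$ picks one value at random and redraws it uniformly among those that the constraints allow. The method is intended for increasing, unimodal and concave shapes. Its analysis rests on the minorization $K^p(u,\cdot)\ge p^{-p}\lambda$, where $\lambda$ is the uniform distribution on the class. This is obtained under a reachability condition [1, Proposition 10].

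We determine how far this estimate of the speed of $K$ can be improved for concave classes. A minorization can fail for every power of $K$, so we measure speed by the spectral gap. For bounded, strictly feasible classes with a bounded number of assessments at grid points, we prove that the gap has exact order $n^{-5}$, uniformly in the assessments. No other fixed mixture of $\lambda$-reversible updates of bounded width achieves a better order.

The closest earlier results concern increasing functions with fixed end values and no other constraint. For these, Randall and Winkler [3] found the order of the mixing time. Caputo, Labbé and Lacoin [4] showed that the gap of $K$ is $(1-\cos(\pi/n))/(n-1)$, which has order $n^{-3}$; see [5] for an extension. Those arguments use a linear eigenfunction and a monotone coupling. Under concavity, an interior value $u_l$ with no assessment is redrawn in
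$$\left[\tfrac12(u_{l-1}+u_{l+1}),\ \min(2u_{l-1}-u_{l-2},\ 2u_{l+1}-u_{l+2})\right],$$
whose midpoint is neither linear nor increasing in the other values.

The kernel $K$ is also known as coordinate hit-and-run. Polynomial bounds on general convex bodies are due to Narayanan, Rajaraman and Srivastava [6] and to Kook and Vempala [7]. For a class of concave sequences whose second differences all have the same typical size, the bound of [7] gives at best order $n^{-7}$.

Finally, an interior update changes three consecutive second differences by a multiple of $(1,-2,1)$. It therefore conserves their total mass and their centre of mass. For dynamics with these two conservation laws, physicists predict relaxation in $n^4$ sweeps, using hydrodynamic, variational and numerical arguments [8–10]. Our theorem proves this law for the present model. We know of no earlier proof of a lower bound of the matching order on its gap.

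Section 2 defines the classes. Section 3 states the results on the gap, and Section 4 gives their consequences for simulated annealing. The proofs are collected in Section 5, and Section 6 discusses what remains open.

## 2. Construction of a class of concave utility functions

Let $n\ge2$. We identify a piecewise linear utility with its values $u_0,\dots,u_n$ at the *sites* of a regular grid; in [1], $n=2j$. A set $A$ of sites is *assessed*: for each $r\in A$ we are given real numbers $a_r\le b_r$. A site with $a_r=b_r$ is *pinned* at that value. The other sites, assessed or not, are *free*. They form a set $L$ of size $p$.

The *slacks* are the following affine functions on $\mathbb R^L$:
$$s_i=2u_i-u_{i-1}-u_{i+1}\quad(1\le i\le n-1),$$
$$s_{r^-}=u_r-a_r,\qquad s_{r^+}=b_r-u_r\quad(r\in A\cap L).$$
Let $\mathcal I$ be their index set, and let
$$E=\{u\in\mathbb R^L:\ s_\alpha(u)\ge0\text{ for all }\alpha\in\mathcal I\}.$$

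Fix an integer $q\ge0$. We call $E$ a *class of length $n$* if the following assumptions hold.

**(H1)** The sites $0$ and $n$ are assessed, and at most $q$ assessed sites lie in $\{2,\dots,n-2\}$.

**(H2)** $E$ is bounded and $p\ge1$.

**(H3)** At some point of $E$, all the slacks are positive.

No margin is required in (H3), and assessed sites may be adjacent. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

**Example 1 (Cont.).** Take $n=2j$ with $j\ge3$. Pin $u_0=0$ and $u_j=1$, and require $u_n\in[0.4,0.6]$. The position of the maximum is imposed by $u_{j-1},u_{j+1}\in[0,1]$. Then (H1)–(H3) hold with $q=3$. In the same way, when both end values are pinned, monotonicity and bounds on the slope become assessments at the sites $1$ and $n-1$.

## 3. The spectral gap of the proposal kernel

Let $\lambda$ be the uniform distribution on $E$. The symbols $\mathbb E$, $\operatorname{Var}$ and $\|\cdot\|$ denote expectation, variance and the $L^2$ norm under $\lambda$. The proposal kernel of [1] is
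$$Kf=\frac1p\sum_{l\in L}\mathbb E[f\mid u_i,\ i\ne l].\tag{3.1}$$
For a $\lambda$-reversible Markov kernel $Q$, put
$$\operatorname{gap}(Q)=\inf\{\mathbb E[f(f-Qf)]:\ \mathbb Ef=0,\ \|f\|=1\}.$$
Its inverse is the relaxation time. We first bound this time from below for local kernels.

**Proposition 2.** *Assume* (H1)–(H3). *Let $Q=\sum_B\nu_BQ_B$, where $B$ runs over intervals of at most $k$ sites, $(\nu_B)$ is a fixed probability vector, and $Q_B$ is a $\lambda$-reversible Markov kernel that changes only the values in $B$. Then*
$$\operatorname{gap}(Q)\le C(k/n)^5.$$

The slow statistic in the proof is the average utility over an interval of consequences. The main result is that, for $K$, no statistic is slower by more than a constant factor.

**Theorem 3.** *Under* (H1)–(H3),
$$c\,n^{-5}\le\operatorname{gap}(K)\le C\,n^{-5},$$
*where $c$ and $C$ depend only on $q$.*

The left inequality is proved by contradiction. Fixing two adjacent values splits the utility into two independent, shorter pieces. Consequently, a function that relaxes too slowly must be strongly correlated with a function of two central values, and this holds at two different places. We show that the first of these correlated functions tends weakly to zero. We then show that conditional expectation from one place to the other is asymptotically compact. These three statements are incompatible.

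Induction over scales for conservative dynamics goes back to Lu and Yau [11], and our use of coarse variables is in the spirit of [12]. We represent $\lambda$ by conditioned exponential variables, following Barvinok and Hartigan [13]. The use of a slowly varying linear statistic in Proposition 2 is a standard device.

## 4. Monte Carlo optimization

We first show that the minorization argument of [1] does not extend to concave classes.

**Example 1 (Cont.).** Put $\delta(u)=\max_{i\le j}(u_i-i/j)$. By concavity, all the terms in this maximum are nonnegative. We have $u_l\le2u_{l-1}-u_{l-2}$ for $2\le l<j$, and $u_1\le2u_2-u_3$. Hence one step of $K$ at most doubles $\delta$.

Suppose that $K^t(u,\cdot)\ge\varepsilon\gamma$ for all interior points $u$, with $\varepsilon>0$ and $\gamma$ a probability measure. There are interior points with $\delta$ arbitrarily small, so $\gamma$ is carried by the boundary set $\{\delta=0\}$. But a chain started in the interior almost surely stays there. Thus no such $t$, $\varepsilon$ and $\gamma$ exist.

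The gap can replace the minorization. Let $V:E\to\mathbb R$ be bounded and measurable, for instance the lowest optimal decision, and write $\operatorname{osc}V=\sup V-\inf V$. Let $K_\beta$ be the Metropolis kernel with proposal $K$ and invariant law proportional to $e^{-\beta V}\lambda$. Its gap is defined with respect to that law.

**Proposition 4.** *Under* (H1)–(H3), *for every $\beta\ge0$,*
$$c\,e^{-\beta\operatorname{osc}V}n^{-5}\le\operatorname{gap}(K_\beta)\le C\,e^{\beta\operatorname{osc}V}n^{-5}.$$
*Let $X_{t+1}\sim K_{\beta_t}(X_t,\cdot)$, where $\beta_t=C_*^{-1}\log(t+e)$ and $C_*>\operatorname{osc}V$. If $X_0$ has a density in $L^2(\lambda)$, then $V(X_t)$ converges in probability to the essential infimum of $V$.*

The convergence statement follows the argument of Holley and Stroock [14] and uses only that the gap is positive. The schedule of [1] has $C_*>p\operatorname{osc}V$. Under that schedule, the first statement shows that the Metropolis kernels have relaxation time of exact order $n^5$ as long as $t+e\le e^p$.

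## 5. Auxiliary results and proofs

### 5.1. Known results

We write $|\cdot|$ for the Euclidean norm. We use Prékopa's theorem, that marginals of log-concave functions are log-concave, together with four further facts.

**(F1)** A log-concave density $g$ on $\mathbb R^m$ with mean $0$ and identity covariance satisfies
$$g(y)\le C_me^{-c_m|y|}\ \text{ for all }y,\qquad g(y)\ge c_m\ \text{ for }|y|\le c_m,\tag{5.1}$$
with positive constants depending only on $m$ [15,16].

**(F2)** A sequence of log-concave densities satisfying (5.1) with common constants has a subsequence that converges almost everywhere to a log-concave density [17]. On compact subsets of the interior of the limiting support, the convergence is uniform and the Lipschitz constants are eventually bounded, since the logarithms are concave.

**(F3)** There is an absolute constant $C_0$ such that, in every dimension, every log-concave density $g$ and every smooth $g$-integrable function $F$ satisfy [18,19]
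$$\int\Big|F-\int Fg\Big|\,g\le C_0\Big(\int|y|^2g\Big)^{1/2}\int|\nabla F|\,g.$$

**(F4)** On a convex body that contains $[-\rho,\rho]^p$ and is contained in $[-1,1]^p$, the kernel (3.1) has a gap bounded below by a positive number depending only on $p$ and $\rho$. This follows from the conductance bound of [6], and directly from [7, Theorem 1.1].

### 5.2. Auxiliary results

Put $\mathcal E_l(f)=\mathbb E\operatorname{Var}(f\mid u_i,\ i\ne l)$ and $\mathcal E=\sum_{l\in L}\mathcal E_l$. Then $\mathbb E[f(f-Kf)]=\mathcal E(f)/p$. Let $W(n)$ be the smallest constant such that
$$\operatorname{Var}f\le W(n)\,\mathcal E(f)$$
for all $f$ and all classes of length at most $n$. Our aim is to prove $W(n)\le Cn^4$.

The *cut* at $x$ is the pair of sites $x-1,x$. Given the values at a family of cuts, the pieces they delimit are independent. The piece between the cuts at $x$ and $x'$ lives on the sites $x-1,\dots,x'$. Almost surely, each piece with a free site is uniformly distributed on a class satisfying (H1)–(H3) with the same $q$. Tensorization of variance therefore gives
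$$\mathbb E\operatorname{Var}(f\mid\text{values at the cuts})\le W(k)\,\mathcal E(f)\tag{5.2}$$
when all the pieces have length at most $k$.

**Lemma 5.** *$W(n)$ is finite for every $n$.*

**Proof.** Let $\Delta_l$ be the width of $E$ in coordinate $l$, which is zero for a pinned site. Let $M_\alpha=\max_Es_\alpha$. We claim that $\Delta_l\le(n+1)M_\alpha$ whenever $s_\alpha$ involves $u_l$. This is clear for $\alpha=l^\pm$. For the other cases, choose $u,u'\in E$ with $u_l-u'_l=\Delta_l$.

For $\alpha=l$, let $\sigma$ be the slope of a supporting line of $u'$ at $l$, and put
$$t_i=u_l+\sigma(i-l)-\Delta_l|i-l|/n.$$
Then $t\ge u'$. The concave sequence $\min(u,t)$ lies between $\min(u,u')$ and $u$, so it belongs to $E$. Its slack $s_l$ is at least $2\Delta_l/n$. Hence $2\Delta_l\le nM_l$.

For $\alpha=i=l\pm1$, we have $s_i(\min(u,u'))\ge s_i(u)+\Delta_l-2\Delta_i$. Hence $\Delta_l\le M_i+2\Delta_i\le(n+1)M_i$, which proves the claim.

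Now average one maximizer of each slack. At the resulting point, $s_\alpha\ge M_\alpha/|\mathcal I|$ for all $\alpha$, and $|\mathcal I|\le3n+1$. By the claim, $E$ contains the box centred there with half-sides $\Delta_l/(4(n+1)|\mathcal I|)$. It is contained in the concentric box with half-sides $\Delta_l$. Rescaling the coordinates does not change the gap, so (F4) applies. $\square$

We next normalize the slacks. Let $\bar u$ maximize $\sum_\alpha\log s_\alpha$ on $E$, and put
$$w_\alpha=1/s_\alpha(\bar u),\qquad \xi_\alpha=w_\alpha s_\alpha.$$
We call $w$ the *weights* of the class, and set $w_i=0$ for $i\notin\{1,\dots,n-1\}$. The first-order condition says that $\sum_\alpha\xi_\alpha$ is constant on $\mathbb R^L$. Equivalently, at each free site,
$$w_{l+1}-2w_l+w_{l-1}=w_{l^-}-w_{l^+},\tag{5.3}$$
where $w_{l^\pm}=0$ if $l\notin A$. In particular, $i\mapsto w_i$ is affine between consecutive assessed sites.

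Write $\xi(\bar u+v)=\mathbf 1+Dv$, with $v$ extended by zero at pinned sites. The linear map $D$ is injective. Let $T\subset\mathbb R^{\mathcal I}$ be its range and $N=T^\perp$. Then $\mathbf 1\in N$ and $\dim N\le2|A|\le2q+8$. Under $\lambda$, the vector $\xi$ is uniform on $(\mathbf 1+T)\cap\mathbb R_+^{\mathcal I}$.

Every linear form in $v$ equals $\langle h,Dv\rangle$ for a unique $h\in T$, which we say *represents* it. We denote orthogonal projections by $P$ and coordinate vectors by $\mathbf e$. For a subspace $H\subset T$ of dimension $m$, let $Y_H=P_H(\xi-\mathbf 1)$, identified with a vector of $\mathbb R^m$ through an orthonormal basis. With $\psi(t)=t-1-\log t$, define
$$I_H(y)=\inf\Big\{\sum_\alpha\psi(x_\alpha):\ x\in\mathbf 1+T,\ x>0,\ P_H(x-\mathbf 1)=y\Big\}.$$
Finally, let $\mathbb P$ be the law on $\mathbb R_+^{\mathcal I}$ under which the $\xi_\alpha$ are independent standard exponential variables.

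**Lemma 6.**

(a) *Under $\lambda$, the vector $Y_H$ has a log-concave density $g_H$ satisfying* (5.1) *with constants depending only on $m$ and $q$. In particular, $\mathbb E\langle h,\xi-\mathbf 1\rangle^2\le C|h|^2$ for all $h\in\mathbb R^{\mathcal I}$, and $\operatorname{Var}\langle h,\xi\rangle\ge c|h|^2$ for all $h\in T$.*

(b) *If $S\subset\mathcal I$ and $\sum_{\alpha\in S}|P_N\mathbf e_\alpha|^2\le1/2$, then the law of $(\xi_\alpha)_{\alpha\in S}$ under $\lambda$ is at most $C$ times its law under $\mathbb P$.*

(c) *If $I_H(y)\le R$, then $g_H(y)\ge c(R,m,q)>0$.*

(d) *For every $\varepsilon>0$ there is $R=R(\varepsilon,m,q)$ such that $\lambda(I_H(Y_H)>R)\le\varepsilon$.*

**Proof.** (a) Under $\mathbb P$, the projection of $\xi-\mathbf 1$ on $H\oplus N$ has mean zero and identity covariance. Its density $\rho(y,z)$, obtained by integrating $e^{-\sum\xi_\alpha}$ over slices of the orthant, is log-concave. The same holds for the density $\rho_N$ of the projection on $N$. Since $\sum\xi_\alpha$ is constant on $\{z=0\}$,
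$$g_H(y)=\rho(y,0)/\rho_N(0).$$
Apply (F1) to $\rho$ and $\rho_N$. The moment bounds follow by taking $H$ to be the span of $P_Th$.

(b) By Fubini's theorem, the ratio of the two densities is a value of $\rho'/\rho_N(0)$, where $\rho'$ is the density of $\sum_{\alpha\notin S}(\xi_\alpha-1)P_N\mathbf e_\alpha$ under $\mathbb P$. This log-concave vector has covariance at least half the identity. So $\rho'\le C$ by (F1).

(c) Suppose that $I_H(y)<\infty$, and let $x$ attain the infimum. The gradient $\theta=(1-1/x_\alpha)_\alpha$ belongs to $H\oplus N$. The law $\mathbb P_x$ of independent exponential variables with means $x_\alpha$ satisfies
$$d\mathbb P_x/d\mathbb P=\exp\big(I_H(y)+\langle\theta,\xi-x\rangle\big).\tag{5.4}$$
Under $\mathbb P_x$, the projection of $\xi-\mathbf 1$ on $H\oplus N$ has mean $(y,0)$, and its density there is $e^{I_H(y)}\rho(y,0)$. If $I_H(y)\le R$, then $\max x_\alpha$ is bounded in terms of $R$, and so is the covariance of this projection. Thus (F1) bounds its density at the mean from below.

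(d) Here constants may depend on $m$. By (5.4), some closed half-space of $H\oplus N$ with $(y,0)$ on its boundary has $\rho$-mass at most $e^{-I_H(y)}$.

Let $0<t,\tau<1$, and suppose that $g_H(y/(1-\tau))\ge t$. By log-concavity and (F1), $\rho\ge ct$ on the ball of radius $c\tau$ about $(y,0)$. So $I_H(y)$ is finite, and the half-space estimate bounds it in terms of $t,\tau,m,q$.

Log-concavity also gives $g_H((1-\tau)y)\ge(c/C)^\tau g_H(y)$ for every $y$. A change of variables now shows that
$$\lambda\big(g_H(Y_H/(1-\tau))\ge t\big)\ge(1-\tau)^m(c/C)^\tau\int_{g_H\ge t}g_H.$$
By (a), the right side tends to $1$ as $t,\tau\to0$, uniformly in the class and in $H$. $\square$

The next lemma is the source of the uniformity in the assessments. We write $\alpha\ge x$ if $\alpha$ is $i$, $i^-$ or $i^+$ for a site $i\ge x$, and $\alpha<x$ otherwise. For $1\le x\le n-1$, put $w'=w_x-w_{x-1}$ and $\sigma=u_x-u_{x-1}$. Summation by parts with (5.3) gives the identity
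$$\sum_{\alpha\ge x}\xi_\alpha=w_x\sigma-w'u_x+\text{const}\quad\text{on }\mathbb R^L.\tag{5.5}$$

**Lemma 7.** *Suppose that $w'\ge-w_x/(4n)$. Up to additive constants, $u_{x-1}$, $u_x$ and $\sigma$ are linear combinations of the $\xi_\alpha$ with $\alpha\ge x$. The coefficients are bounded in absolute value by $Cn/w_x$ for $u_{x-1}$ and $u_x$, and by $C(1+n|w'|/w_x)/w_x$ for $\sigma$.*

*Consequently, in every class,*
$$|v_l|\,|D\mathbf e_l|\le Cn^{3/2}|Dv|\qquad(v\in\mathbb R^L,\ l\in L).\tag{5.6}$$

**Proof.** Let $r$ be the first site of $\{x,\dots,n-1\}$ that is pinned or satisfies
$$\max(w_{r^-},w_{r^+})\ge w_x/(4n|A|).$$
If there is none, put $r=n$. By (5.3), the slope of $w$ stays at least $-w_x/(2n)$ up to $r$. Hence $w_i\ge w_x/2$ for $x\le i\le r$. Since $w_n=0$, it follows that $r<n$.

Consider
$$\ell=u_x+(r-x)\sigma=u_r+\sum_{i=x}^{r-1}(r-i)s_i.$$
By the choice of $r$, this form has a representation of the required kind with coefficients at most $Cn/w_x$. By (5.5), the form $\Omega=w_x\sigma-w'u_x$ has one with coefficients $1$. Put $\bar w=w_x+(r-x)w'\ge3w_x/4$. Then
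$$\bar wu_x=w_x\ell-(r-x)\Omega,\qquad \bar wu_{x-1}=w_{x-1}\ell-(r-x+1)\Omega,\qquad \bar w\sigma=\Omega+w'\ell.$$
Since $w_{x-1}\le2w_x$, the bounds on the coefficients follow.

For any two adjacent sites, apply this result, or its mirror image, at the one with the larger weight. This gives
$$\max(w_{i-1},w_i)(|v_{i-1}|+|v_i|)\le Cn\sum_\alpha|(Dv)_\alpha|\le Cn^{3/2}|Dv|.$$
Also $w_{l^\pm}|v_l|\le|Dv|$. Together these prove (5.6). $\square$

The form $\mathcal E$ measures jumps, while (F3) needs derivatives. The following integration by parts links the two.

**Lemma 8.** *There are a set $Z\subset\mathcal I$ with $|Z|\le C$ and a linear map $v\mapsto S_v\in L^2(\lambda)$ with $\|S_v\|\le C|Dv|$ which have the following property.*

*Let $H$ be spanned by the vectors representing the $\xi_\alpha$, $\alpha\in Z$, and the values at some cuts placed at multiples of $6$. Let $G$ be Lipschitz, with compact support in the interior of the support of $g_H$. Then*
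$$\Lambda_v=\langle\nabla G(Y_H),P_HDv\rangle+G(Y_H)S_v$$
*has mean zero, and for all $f\in L^2(\lambda)$,*
$$|\mathbb E[f\Lambda_v]|\le C\big(\|G\|_\infty+\operatorname{Lip}G\big)\,|Dv|\,n^2\,\mathcal E(f)^{1/2}.$$

**Proof.** Call a run of sites $B=\{6t,\dots,6t+5\}$ *good* if its distance from $A$ is at least $6$ and $\sum_{i\in B}|P_N\mathbf e_i|^2\le1/4$. Let $Z$ consist of all indices in $\mathcal I$ outside the good runs. Since $\sum_\alpha|P_N\mathbf e_\alpha|^2=\dim N$, we have $|Z|\le C$.

*The score of one run.* On a good run, the weights vary by a factor of at most $2$. Put
$$\gamma_i=\frac{w_{6t}}{w_i}(1,\,i-6t)\in\mathbb R^2,\qquad U_B=\sum_{i\in B}\gamma_i\xi_i.$$
Let $\rho_B$ be the density of $U_B$ under $\mathbb P$. The function $\tilde\rho(z)=e^{z_1/4}\rho_B(z)$ has Fourier transform
$$\prod_{i\in B}\big(1-\gamma_{i,1}/4-\mathrm i\langle\zeta,\gamma_i\rangle\big)^{-1}.$$
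The six vectors $\gamma_i$ are bounded, and any two have determinant at least $1/4$ in absolute value. So $|\langle\zeta,\gamma_i\rangle|\ge c|\zeta|$ for at least five of them, and the transform is bounded by $C(1+|\zeta|)^{-5}$.

Thus $\tilde\rho$ is of class $C^2$ on $\mathbb R^2$, with derivatives of order at most two bounded by $C$. It is nonnegative, so Taylor's formula gives Glaeser's inequality $|\nabla\tilde\rho|^2\le C\tilde\rho$. Hence $|\nabla\rho_B|^2\le Ce^{-z_1/4}\rho_B$. The support of $\rho_B$ lies in $\{0\le z_2\le5z_1\}$. Under $\mathbb P$, the score $\nabla\log\rho_B(U_B)$ therefore has second moment at most $C$ and mean zero.

*Definition of $S_v$.* Summing over good runs, put
$$S_v=\sum_B\Big\langle\nabla\log\rho_B(U_B),\ \sum_{i\in B}\gamma_i(Dv)_i\Big\rangle-\sum_{\alpha\in Z}(Dv)_\alpha.$$
The good runs can be divided into at most $C$ groups, each satisfying the hypothesis of Lemma 6(b). Within a group, the terms are independent and centred under $\mathbb P$. This gives $\|S_v\|\le C|Dv|$.

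*Integration by parts.* Let $u'$ be the vector of free values that remains after deleting the four inner sites of every good run. Both $Y_H$ and $(\xi_\alpha)_{\alpha\in Z}$ are affine functions of $u'$. So is $U_B$, which involves only the sites $6t-1,6t,6t+5,6t+6$. Integrating $e^{-\sum\xi_\alpha}1_{\xi\ge0}$ over the deleted values shows that $u'$ has density
$$\pi(u')=\text{const}\cdot\prod_B\rho_B(U_B)\prod_{\alpha\in Z}e^{-\xi_\alpha}1_{\xi_\alpha\ge0}.$$
The indicators equal $1$ wherever $Y_H$ lies in the support of $G$. Hence $G(Y_H)\pi$ is Lipschitz with compact support.

If $l$ is a deleted site, then $\Lambda_{\mathbf e_l}=0$. Otherwise $\Lambda_{\mathbf e_l}=\partial_l(G(Y_H)\pi)/\pi$, which has mean zero given the other coordinates of $u'$. Given $u'$, the law of the deleted values of a run involves $u_l$ only if those sites are all within distance $5$ of $l$. It follows that
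$$\mathbb E[\Lambda_{\mathbf e_l}\mid u_i,\ |i-l|>5]=0.$$
In particular $\mathbb E\Lambda_v=0$. This conditioning leaves a class of length at most $14$, so
$$|\mathbb E[f\Lambda_{\mathbf e_l}]|\le C\big(\|G\|_\infty+\operatorname{Lip}G\big)|D\mathbf e_l|\Big(W(14)\sum_{|i-l|\le5}\mathcal E_i(f)\Big)^{1/2}.$$
Multiply by $|v_l|$ and sum over $l$. Lemma 5, (5.6) and the Cauchy–Schwarz inequality give the result. $\square$

For large $n$, every class has an interval of sites $J\subset[n/3,2n/3]$, of length at least $cn$, that contains no assessed site. The weights are affine and positive on $J$. Let $x_1<x_2$ be multiples of $6$ nearest to the points that trisect $J$. Let $H_i$ be spanned by the vectors representing the two values at the cut $x_i$. Write $Y_i=Y_{H_i}$ and $g_i=g_{H_i}$.

The next two lemmas concern a sequence of classes whose lengths $n$ tend to infinity. We usually omit the dependence on $n$.

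**Lemma 9.** *Let $\mathbb Ef=0$, $\|f\|=1$ and $n^4\mathcal E(f)\to0$. Suppose that*
$$\mathbb E\operatorname{Var}(f\mid\text{values at the cuts})\le1.1\,\tau^4\tag{5.7}$$
*for every $\tau<1$ and every family of cuts whose pieces have length at most $\tau n$. Then $\mathbb E[f\varphi(Y_1)]\to0$ for every bounded measurable $\varphi$ on $\mathbb R^2$.*

**Proof.** Fix an integer $M\ge2$. For large $n$, choose at most $3M$ cuts at multiples of $6$, including $x_1$, whose pieces have length at most $n/M$. Let $H$ be as in Lemma 8. Its dimension $m$ is at most $CM$. Choose an orthonormal basis $h_1,\dots,h_m$ extending that of $H_1$. Write $Y=Y_H$, let $g^{(n)}$ be its density, and put $F_n(Y)=\mathbb E[f\mid Y]$.

Every subsequence has a further subsequence along which $m$ is constant, $g^{(n)}\to g$ as in (F2), and $F_n\sqrt{g^{(n)}}$ converges weakly in $L^2(\mathbb R^m)$. Let $O$ be the interior of the support of $g$. On $O$, write the weak limit as $F\sqrt g$. Then $F_n\to F$ weakly in $L^2$ on compact subsets of $O$. Since $\sqrt{g^{(n)}}\to\sqrt g$ in $L^2$, we also have
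$$\int Fg=0,\qquad \mathbb E[f\varphi(Y_1)]\to\int F(y)\varphi(y_1,y_2)g(y)\,dy.\tag{5.8}$$

Let $\phi\in C_c^\infty(O)$ and $1\le a\le m$. Apply Lemma 8 with $G=\phi/g^{(n)}$ and $Dv=h_a$. By (F2), $\|G\|_\infty+\operatorname{Lip}G$ stays bounded. Hence $\mathbb E[f\Lambda_v]\to0$.

For smooth $\chi$, the mean-zero statement of Lemma 8, applied to $\chi G$, gives
$$\mathbb E[\chi(Y)\Lambda_v]=-\int\phi\,\partial_a\chi=\int\chi\,\partial_a\phi.$$
Thus $\mathbb E[\Lambda_v\mid Y]=(\partial_a\phi/g^{(n)})(Y)$, and
$$\int F_n\,\partial_a\phi=\mathbb E[f\Lambda_v]-\mathbb E\big[(f-F_n(Y))\,G(Y)S_v\big].$$
By (5.7), $\|f-F_n(Y)\|\le2M^{-2}$, and $\|S_v\|\le C$. Passing to the limit gives
$$\Big|\int F\,\partial_a\phi\Big|\le CM^{-2}\|\phi/g\|_\infty,$$
with $C$ independent of $M$. So the distribution $\partial_aF$ is a measure on $O$, and $\int g\,d|\partial_aF|\le CM^{-2}$.

Lemma 6(a), applied to each coordinate, gives $\int|y|^2g\le Cm$. Apply (F3) to mollifications of $F$ and to the normalized restriction of $g$ to a compact convex subset of $O$. Remove the mollification, and then let the subset increase to $O$. The result is
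$$\int|F|\,g\le Cm^{1/2}\cdot mM^{-2}\le CM^{-1/2}.$$
By (5.8), $\limsup|\mathbb E[f\varphi(Y_1)]|\le C\|\varphi\|_\infty M^{-1/2}$. Since $M$ is arbitrary, the lemma follows. $\square$

**Lemma 10.** *Let $f_i$ be a function of $Y_i$ with $\|f_i\|\le1$, for $i=1,2$. If $\mathbb E[f_1\varphi(Y_1)]\to0$ for every bounded measurable $\varphi$, then $\mathbb E[f_1f_2]\to0$.*

**Proof.** Fix $\varepsilon>0$. The main task is to exclude correlation carried by very rare events.

*Step 1: rare values of $Y_1$ and $Y_2$.* Given $Y_1$, let $w^{(1)}$ be the weights of the class to the right of the cut $x_1$. Given $Y_2$, let $w^{(2)}$ be the weights of the class to the left of the cut $x_2$. Let $s^*$ be the slack vector that maximizes $\sum\log s_\alpha$ subject to the values at both cuts. This maximization separates over the three pieces. Define the events
$$\mathcal G_1=\Big\{\sum_{\alpha\ge x_1}\psi(w^{(1)}_\alpha s^*_\alpha)\le R\Big\},\qquad \mathcal G_2=\Big\{\sum_{\alpha<x_2}\psi(w^{(2)}_\alpha s^*_\alpha)\le R\Big\}.$$
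In any class, $\sum_\alpha\xi_\alpha$ is constant, so minimizing $\sum\psi(\xi_\alpha)$ is the same as maximizing $\sum\log s_\alpha$. Each sum above is therefore the variable $I_H(Y_H)$ of the corresponding conditional class, with $H$ representing the other cut. By Lemma 6(d), we can choose $R=R(\varepsilon,q)$ so that
$$\lambda(\mathcal G_i^c\mid Y_i)\le\varepsilon\quad\text{almost surely},\qquad i=1,2.\tag{5.9}$$

We claim that there is $c_\varepsilon>0$ such that, for large $n$,
$$g_1(Y_1)\ge c_\varepsilon\ \text{ and }\ g_2(Y_2)\ge c_\varepsilon\quad\text{on }\mathcal G_1\cap\mathcal G_2.\tag{5.10}$$
To prove this, we join $w^{(2)}$ and $w^{(1)}$ into one positive vector whose pairing with the slacks is constant. Let $C_R$ denote constants depending only on $R$ and $q$. For positive vectors, write $z\approx z'$ on a set of indices if $\sum\log^2(z_\alpha/z'_\alpha)\le C_R$ on that set. Up to a change of constant, this is equivalent to $\sum\psi(z_\alpha/z'_\alpha)\le C_R$.

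Assume that $\mathcal G_1\cap\mathcal G_2$ occurs. On the overlap $\{x_1,\dots,x_2-1\}$, we have $w^{(1)}\approx1/s^*\approx w^{(2)}$, and both weights are affine and positive. Let $x$ be a middle site of the overlap. The affine function $\Delta=w^{(1)}-w^{(2)}$ has $\ell^2$ norm at most $C_Rw_x^{(1)}$ on the overlap, whose length is at least $cn$. With $\Delta'$ denoting its slope, it follows that
$$|\Delta_x|+n|\Delta'|\le C_Rn^{-1/2}w^{(1)}_x.\tag{5.11}$$

For large $n$, therefore, either the slope of $w^{(1)}$ is at least $-w^{(1)}_x/(4n)$, or the slope of $w^{(2)}$ is negative. In the first case Lemma 7 applies at $x$ in the right class. In the second case its mirror image applies in the left class. By symmetry we treat the first case.

Identity (5.5), used in both classes, gives
$$\sum_{\alpha<x}w^{(2)}_\alpha s_\alpha+\sum_{\alpha\ge x}w^{(1)}_\alpha s_\alpha=\Delta_x(u_x-u_{x-1})-\Delta'u_x+\text{const}.$$
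Positivity on the overlap bounds the absolute slope of $w^{(1)}$ by $Cw^{(1)}_x/n$. So, by Lemma 7 and (5.11), the right side equals
$$\sum_{\alpha\ge x}\theta_\alpha w^{(1)}_\alpha s_\alpha+\text{const},\qquad|\theta_\alpha|\le C_Rn^{-1/2}.$$
Here the weights are held fixed and $u$ is a variable. The identities from the right class involve only sites $\ge x-1$, and the identity from the left class involves only sites $\le x$. None of these sites was pinned by the corresponding conditioning. Thus the identities hold on all of $\mathbb R^L$.

Put $z_\alpha=w^{(2)}_\alpha$ for $\alpha<x$, and $z_\alpha=(1-\theta_\alpha)w^{(1)}_\alpha$ for $\alpha\ge x$. For large $n$, this vector is positive, $z\approx1/s^*$ on $\mathcal I$, and $\sum z_\alpha s_\alpha$ is constant on $\mathbb R^L$. With $\bar s=s(\bar u)$, we obtain
$$\sum_\alpha\psi(w_\alpha s^*_\alpha)=\sum_\alpha\log\frac{\bar s_\alpha}{s^*_\alpha}=\sum_\alpha\psi(z_\alpha s^*_\alpha)-\sum_\alpha\psi(z_\alpha\bar s_\alpha)\le C_R.$$
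Hence $I_{H_i}(Y_i)\le C_R$ for $i=1,2$, and Lemma 6(c) gives (5.10).

*Step 2: the joint density.* Let $h=Dv\in H_1$. Lemma 7 or its mirror image gives
$$|v_{x_1}|+n|v_{x_1}-v_{x_1-1}|\le Cn^{3/2}|h|/w_{x_1}.$$
Take the affine sequence that agrees with $v$ at the cut $x_1$. Multiply it by a fixed smooth cutoff, rescaled to equal $1$ within distance $|J|/8$ of $x_1$ and to vanish beyond distance $|J|/4$. The product $\tilde v$ has second differences bounded by $Cn^{-1/2}|h|/w_{x_1}$, and $w_i\le Cw_{x_1}$ on $J$. Hence
$$|D\tilde v|\le C|h|,\qquad P_{H_1}D\tilde v=h,\qquad P_{H_2}D\tilde v=0.$$
The same construction works at $x_2$. So $(P_{H_1},P_{H_2})$ maps $H_1+H_2$ bijectively onto $H_1\times H_2$, and both this map and its inverse have norm at most $C$. By Lemma 6(a), the pair $(Y_1,Y_2)$ has a log-concave density $g_{12}$ on $\mathbb R^4$ satisfying (5.1) with uniform constants.

*Step 3: compactness.* Put $\chi_i=\min(1,g_i(Y_i)/c_\varepsilon)$. By (5.9) and (5.10),
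$$|\mathbb E[f_1f_2(1-\chi_1\chi_2)]|\le\|f_11_{\mathcal G_1^c}\|+\|f_21_{\mathcal G_2^c}\|\le2\sqrt\varepsilon.$$
Regarding $f_i$ as a function on $\mathbb R^2$, we also have
$$\mathbb E[f_1f_2\chi_1\chi_2]=\iint(f_1g_1)(y)\,(f_2g_2)(y')\,\frac{g_{12}(y,y')}{\max(g_1(y),c_\varepsilon)\max(g_2(y'),c_\varepsilon)}\,dy\,dy'.$$
By (F2) and dominated convergence, every subsequence has a further subsequence along which the fraction converges in $L^2(\mathbb R^4)$. Its limit is the kernel of a Hilbert–Schmidt operator, which is compact. The functions $f_ig_i$ are bounded in $L^2(\mathbb R^2)$ because $g_i\le C$. By hypothesis, $f_1g_1$ tends weakly to zero. So the integral tends to zero, and $\limsup|\mathbb E[f_1f_2]|\le2\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

### 5.3. Proofs

**Proof (Proposition 2).** A gap is at most $2$, so we may assume that $n$ is large and $k\le|J|/10$. Let $J'$ be the middle third of $J$, let $\omega$ be the weight at its centre, and put $f=\sum_{l\in J'}u_l$. We have $w_i\le C\omega$ on $J$, and $w_i\ge c\omega$ within distance $k$ of $J'$.

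Let $v$ be a fixed smooth bump, rescaled to equal $1$ on $J'$ and to vanish near the ends of $J$ and outside $J$. Then $|Dv|^2\le C\omega^2n^{-3}$. If $h\in T$ represents $f$, then $\langle h,Dv\rangle=|J'|\ge cn$. By Lemma 6(a),
$$\operatorname{Var}f\ge c|h|^2\ge cn^5/\omega^2.$$

Now let $B$ be an interval of at most $k$ sites that meets $J'$. For $l\in B$, the value $u_l$ is the linear interpolation between the two neighbours of $B$, plus a combination of the $s_i$, $i\in B$, with coefficients in $[0,k]$. So $f$ is a function of the values outside $B$ plus $\sum_{i\in B}\theta_i\xi_i$, where $|\theta_i|\le Ck^2/\omega$. By Lemma 6(a),
$$\mathbb E[f(f-Q_Bf)]\le2\operatorname{Var}\Big(\sum_{i\in B}\theta_i\xi_i\Big)\le Ck^5/\omega^2.$$
The left side is zero if $B$ misses $J'$. Average over $B$ and divide by $\operatorname{Var}f$. $\square$

**Proof (Theorem 3).** The upper bound is Proposition 2 with $k=1$. Since $\operatorname{gap}(K)\ge1/(pW(n))$ and $p\le n+1$, it remains to show that $W(n)/n^4$ is bounded.

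Suppose that it is not. By Lemma 5, there are then infinitely many $n$ such that
$$W(n)/n^4>W(k)/k^4\qquad\text{for all }2\le k<n,$$
and $W(n)/n^4\to\infty$ along these $n$. For each of them $W(n)>W(n-1)$. We can therefore choose a class of length exactly $n$ and a function $f$ with
$$\mathbb Ef=0,\qquad\|f\|=1,\qquad\mathcal E(f)\le1.1/W(n).$$
Then $n^4\mathcal E(f)\to0$, and (5.2) gives (5.7).

Put $f_i=\mathbb E[f\mid Y_i]$. Lemmas 9 and 10 show that $\mathbb E[f_1f_2]\to0$.

On the other hand, each cut $x_i$ leaves two pieces of length at most $2n/3$. By (5.7),
$$\|f-f_i\|^2\le1.1\,(2/3)^4<1/4.$$
Hence $\|f_i\|^2>3/4$ and $\|f_1-f_2\|<1$, so that
$$2\,\mathbb E[f_1f_2]=\|f_1\|^2+\|f_2\|^2-\|f_1-f_2\|^2>1/2.$$
This is a contradiction. $\square$

**Proof (Proposition 4).** Let $\varpi$ be the density of the invariant law of $K_\beta$ with respect to $\lambda$. The Dirichlet form of $K_\beta$ is
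$$\frac12\iint(f(u)-f(u'))^2\min(\varpi(u),\varpi(u'))\,\lambda(du)K(u,du').$$
Since $\sup\varpi/\inf\varpi\le e^{\beta\operatorname{osc}V}$, comparing Dirichlet forms and variances reduces the first statement to Theorem 3.

The operator $K$ is an average of orthogonal projections, so it is positive semidefinite. Writing $\min(\varpi(u),\varpi(u'))=\int_0^\infty1_{\varpi(u)>s}1_{\varpi(u')>s}\,ds$ shows that $K_\beta$ is positive semidefinite too.

Let $\pi_t$ be the invariant law at $\beta_t$, let $\gamma_t=\operatorname{gap}(K_{\beta_t})$, and let $\chi_t^2$ be the chi-square divergence of the law of $X_t$ from $\pi_t$. Since $d\pi_t/d\pi_{t+1}\le1+1/(t+e)$,
$$1+\chi_{t+1}^2\le\Big(1+\frac1{t+e}\Big)\big(1+(1-\gamma_t)^2\chi_t^2\big).$$
The first statement and $C_*>\operatorname{osc}V$ give $t\gamma_t\to\infty$. So, for large $t$,
$$\chi_{t+1}^2\le(1-\gamma_t/2)\chi_t^2+1/t.$$
As $\sum\gamma_t=\infty$ and $1/t=o(\gamma_t)$, it follows that $\chi_t\to0$. Finally, $\beta_t\to\infty$ implies that $\pi_t(V>\operatorname{ess\,inf}V+\varepsilon)\to0$ for every $\varepsilon>0$. $\square$

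## 6. Discussion

Under (H1)–(H3), the proposal kernel of [1] relaxes in order $n^5$ steps on a concave class, compared with order $n^3$ on the class of increasing functions with fixed ends. A bounded number of value constraints, however tight or close together, changes this time by at most a constant factor. By Proposition 2, an improvement in order requires wider updates, a choice of updates that depends on the state, or giving up reversibility with respect to $\lambda$.

These results have two limits. The lower constant in Theorem 3 comes from a compactness argument and is not explicit. Also, the two bounds of Proposition 4 separate as $\beta$ grows, so they do not determine the running time of simulated annealing at low temperature.

Prudence and temperance constrain the signs of the third and fourth differences of a utility. For a sign constraint on differences of order $m\ge3$, we expect a gap of order $n^{-(2m+1)}$, but we have not proved this.
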